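\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Optimal Message Size and Upload Cost of Capacity-Achieving Private Information Retrieval Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian, Sun and Chen constructed a capacity-achieving private information retrieval (PIR) code for $N\geq2$ servers and $K\geq2$ messages, with a message size of $N-1$ bits and an upload cost of $N(K-1)\log_2N$ bits. They proved the first value optimal among capacity-achieving codes that are uniformly decomposable, and the second among those that are decomposable. We give a short, self-contained proof of their theorem. The proof uses no algebraic structure, so both lower bounds hold for all capacity-achieving codes in their model (replicated non-colluding servers, zero error, answer lengths fixed by the queries, and rate measured by the expected download). The main observation is that any $N-1$ answers in a retrieval together carry at most one message worth of entropy. It leads to the message size bound, and to a one-line recursion showing that no query has probability above $N^{-(K-1)}$.
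\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{CGKS}, each of $N$ servers holds the same $K$ messages, and a user wants one of them. The user sends a random query to every server and decodes the message from the answers. The distribution of the query seen by any one server must not depend on which message is wanted. The rate of a code is the size of a message divided by the expected size of the download. Sun and Jafar \cite{SJcap} showed that the largest possible rate, the capacity, is
\begin{align}
C=\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right)^{-1}.\label{eqn:capacity}
\end{align}

The first codes to attain this rate \cite{SJcap,SJlen} needed messages of length exponential in $K$. Tian, Sun and Chen \cite{TSC} found one that needs only $N-1$ bits per message and $N^{K-1}$ possible queries per server. Their main theorem states that the resulting upload cost is the least possible among capacity-achieving \emph{decomposable} codes, whose answers are sums of functions of the individual messages, and that the message size is the least possible under a further uniformity condition. Their proof extracts conditions on these summands from the converse in \cite{SJcap}. For the upload cost, it then builds a family of $N^K$ answers, one message at a time, and verifies that enough of them are distinct. A nonzero interference term must be tracked through the construction, and the last message needs a separate argument.

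The closest later work is that of Sun and Jafar on locally decodable codes \cite{SJldc}. They proved the same upload bound for nonlinear codes as well, by showing that the leaves of an $N$-ary tree of answers are distinct. Their rate, however, is measured by the maximum download per server. This gives them a nonzero entropy property which, as they note, is not available for the expected download; indeed the code of \cite{TSC} has an empty answer. The method of \cite{TSC} has also been applied to the message size for coded storage \cite{ZTSL} and for colluding servers \cite{DPKK}, for linear and for uniformly decomposable codes, respectively.

This paper proves the theorem of \cite{TSC} in a simpler way. The code is theirs, and so is the plan of examining equality in the capacity converse. From \cite{SJldc} we take the form of that converse for a single retrieval, and the idea of comparing answers by conditioning on messages. The simplification comes from two further steps.
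\begin{enumerate}
\item We show that, at capacity, any $N-1$ answers in a retrieval have total entropy at most that of one message. It follows that at least $N-1$ answers in \emph{every} retrieval depend on the requested message. This gives the message size bound and leaves no exceptional retrievals to handle.
\item We bound the probability of a single query, instead of constructing many distinct answers. A recursion $Np_j\leq p_{j+1}$ takes the place of the array in \cite{TSC} and the tree in \cite{SJldc}.
\end{enumerate}
Neither step uses decomposability, so that assumption disappears from the theorem. To our knowledge, the two bounds were not previously known without it for the expected download.

Section \ref{sec:model} sets up the model. Section \ref{sec:code} recalls the code and states the theorem, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes. Only basic properties of entropy are used without proof.

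\section{Model and Preliminaries}
\label{sec:model}

We use the model of \cite{TSC}. Logarithms are to base $2$, and $[m]=\{0,1,\ldots,m-1\}$. Throughout, $N\geq2$ and $K\geq2$. This is implicit in \cite{TSC}: for $N=1$ their code has empty messages, and for $K=1$ a one-bit message can simply be read from one server.

\subsection{System Model}

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets with at least two letters. The messages $W_0,\ldots,W_{K-1}$ are independent and uniform on $\mathcal X^L$, where $L\geq1$. For $S\subseteq[K]$, write $W_S=(W_j)_{j\in S}$. The user holds a key $\mathsf F$, uniform on a finite set $\mathcal F$ and independent of the messages.

\begin{definition}
\label{def:code}
In a PIR code, a user who wants $W_k$ sends to each server $n\in[N]$ a query $\phi_n(k,\mathsf F)$ from a finite set $\mathcal Q_n$. On receiving $q$, server $n$ returns $A_n^{(q)}\in\mathcal Y^{\ell_n(q)}$, a function of the messages whose length $\ell_n(q)\geq0$ is fixed by $n$ and $q$. Two conditions are required.
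\begin{enumerate}
\item \textbf{Correctness:} $W_k$ is a function of the $N$ answers, $k$ and $\mathsf F$.
\item \textbf{Privacy:} for all $n$ and $q$, the probability $P_n(q)=\Pr(\phi_n(k,\mathsf F)=q)$ does not depend on $k$.
\end{enumerate}
\end{definition}

A \emph{$k$-retrieval} is the tuple $\mathbf A=(A_0,\ldots,A_{N-1})$ of answers received when $W_k$ is requested with a fixed key value $f$; that is, $A_n=A_n^{(\phi_n(k,f))}$. Its only randomness comes from the messages, and by correctness it determines $W_k$. Privacy will be used in two ways. First, if a quantity that depends on the answer of one server is averaged over the $k$-retrievals (that is, over $f\in\mathcal F$), the result is the same for every $k$. Second, an answer that occurs in some retrieval occurs in a $j$-retrieval for every $j$.

\subsection{Performance Metrics and Code Classes}

The \emph{message size} is $B=L\log|\mathcal X|$, the \emph{upload cost} is $\sum_n\log|\mathcal Q_n|$, and the \emph{rate} is
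\begin{align}
R=\frac{B}{\sum_{n}\sum_{q}P_n(q)\,\ell_n(q)\log|\mathcal Y|}.\label{eqn:rate}
\end{align}
A code is \emph{capacity-achieving} if $R=C$.

In \cite{TSC}, a code is called \emph{decomposable} if $\mathcal Y$ is an abelian group and every answer symbol has the form $g_0(W_0)\oplus\cdots\oplus g_{K-1}(W_{K-1})$. It is \emph{uniformly decomposable} if, in addition, each summand is either constant or uniform on $\mathcal Y$. We need these two classes only to compare results.

\section{The Tian--Sun--Chen Code}
\label{sec:code}

\subsection{An Example for $(N,K)=(2,2)$}
\label{sec:example}

Let the two messages be elements $a$ and $b$ of a finite group, and let the key be a fair bit. The answers of servers $0$ and $1$ are as follows.
\begin{center}
\begin{tabular}{c|c|c}
&to obtain $a$&to obtain $b$\\\hline
$\mathsf F=0$&(empty, $a$)&(empty, $b$)\\
$\mathsf F=1$&($ab$, $b$)&($ab$, $a$)
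\end{tabular}
\end{center}
Each server sees two equally likely queries, whichever message is wanted. The expected download is $3/2$ symbols, so $R=2/3=C$.

\subsection{The General Code}

The \emph{$N$-ary-indexed code} of \cite{TSC}, with its key relabeled, is the following. Let $\mathcal X=\mathcal Y$ be an abelian group and $L=N-1$. Write $W_j=(W_{j,1},\ldots,W_{j,N-1})$ and put $W_{j,0}=0$. Identify $[N]$ with $\mathbb Z_N$, and set
\begin{align*}
\mathcal Q_n=\Big\{q\in\mathbb Z_N^K:\ \sum_{j}q_j=n\Big\},\qquad A_n^{(q)}=\bigoplus_{j\in[K]}W_{j,q_j}.
\end{align*}
The answer to $q=0$ is always $0$, so it is not sent and has length zero. The key is uniform on $\mathcal Q_0$, and $\phi_n(k,\mathsf F)=\mathsf F+ne_k$, where $e_k$ is the $k$-th unit vector.

For every $k$ this query is uniform on $\mathcal Q_n$, so the code is private. The answer of server $n$ is $W_{k,\mathsf F_k+n}\oplus Z$, where $Z=\bigoplus_{j\neq k}W_{j,\mathsf F_j}$. Server $n=-\mathsf F_k$ supplies $Z$ itself, and subtracting $Z$ from the other answers gives every symbol of $W_k$. So the code is correct. Since $|\mathcal Q_n|=N^{K-1}$, the upload cost is $N(K-1)\log N$ and the expected download is $N-N^{-(K-1)}=(N-1)/C$ symbols. Thus $R=C$, and we have verified the first part of the theorem.

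\begin{theorem}
\label{thm:main}
Let $N,K\geq2$. The $N$-ary-indexed code is correct, private and capacity-achieving. Its upload cost is $N(K-1)\log N$, and over the binary alphabet its message size is $N-1$. No capacity-achieving PIR code in the sense of Definition \ref{def:code} has a smaller message size, and none has a smaller upload cost.
\end{theorem}

The last sentence is proved in Theorems \ref{thm:size} and \ref{thm:upload} below. Restricting its two claims to uniformly decomposable and to decomposable codes, respectively, gives \cite[Theorem 1]{TSC}.

\medskip
\noindent\textbf{Remark:} Capacity-achieving codes need not be decomposable. In Section \ref{sec:example}, suppose that $ab=g_0(a)\oplus g_1(b)$ for all $a,b$, where $\oplus$ is some abelian group law on the same set. Then $(ab)\oplus(1\cdot1)=(a\cdot1)\oplus(1\cdot b)=a\oplus b$, which forces $ab=ba$. Any nonabelian group therefore gives a code that is not decomposable.

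\section{Lower Bounds on the Message Size and the Upload Cost}
\label{sec:lower}

\subsection{Properties of Capacity-Achieving Codes}

The first lemma lists the equality conditions in the converse of \cite{SJcap}. Versions of them appear in \cite{TSC,SJldc,DPKK}. The short proof is given in full in the appendix.

\begin{lemma}
\label{lem:equality}
In a capacity-achieving PIR code, every $k$-retrieval $\mathbf A$ has the following properties.
\begin{enumerate}
\item[\textbf{E1}.] Each $H(A_n)$ equals the length of $A_n$ times $\log|\mathcal Y|$.
\item[\textbf{E2}.] The $N$ answers are independent given $W_S$, for every $S\subseteq[K]\setminus\{k\}$, including $S=\emptyset$.
\item[\textbf{E3}.] Any one answer, together with $W_k$, determines all of $\mathbf A$.
\end{enumerate}
\end{lemma}

Both lower bounds rest on the next lemma.

\begin{lemma}
\label{lem:key}
Let $\mathbf A$ be a $k$-retrieval in a capacity-achieving PIR code. For every $m\in[N]$,
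\begin{align}
(N-1)\,H(A_m\mid W_k)\ \leq\ \sum_{n\neq m}H(A_n)\ \leq\ B.\label{eqn:key}
\end{align}
Moreover, for every nonempty $S\subseteq[K]\setminus\{k\}$, at most one $n$ has $H(A_n\mid W_S)=0$.
\end{lemma}

\begin{proof}
By E3, $H(A_m\mid W_k)\leq H(A_n)$ for every $n$, which gives the left inequality. For the right one, E2 and then E3 give
\begin{align*}
\sum_{n\neq m}H(A_n)=H(\mathbf A\mid A_m)\leq H(W_k)=B.
\end{align*}

Now pick $j\in S$. By privacy, each $A_n$ also occurs in some $j$-retrieval. Applying (\ref{eqn:key}) to that retrieval gives
\begin{align*}
H(A_n\mid W_S)\leq H(A_n\mid W_j)\leq\frac{B}{N-1}.
\end{align*}
On the other hand, $\mathbf A$ determines $W_k$, so $\sum_nH(A_n\mid W_S)\geq H(W_k\mid W_S)=B$. At least $N-1$ terms of this sum must therefore be positive.
\end{proof}

\noindent\textbf{Remark:} A counterpart of the last assertion is proved in \cite{TSC} for decomposable codes, but only for retrievals with nonzero interference. That restriction is the source of the case distinctions there. Passing to a retrieval of another message removes it.

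\subsection{Minimum Message Size}

\begin{theorem}
\label{thm:size}
For $N,K\geq2$, every capacity-achieving PIR code has $B\geq(N-1)\log|\mathcal Y|\geq N-1$.
\end{theorem}

\begin{proof}
Take any $0$-retrieval. By Lemma \ref{lem:key} with $S=\{1\}$, some $N-1$ of its answers are nonconstant, and so have length at least $1$. By E1, each of them has entropy at least $\log|\mathcal Y|$. By (\ref{eqn:key}), these $N-1$ entropies add up to at most $B$.
\end{proof}

\subsection{Minimum Upload Cost}

\begin{theorem}
\label{thm:upload}
For $N,K\geq2$, every capacity-achieving PIR code has $P_m(q)\leq N^{-(K-1)}$ for every server $m$ and every $q\in\mathcal Q_m$. Hence $|\mathcal Q_m|\geq N^{K-1}$, and the upload cost is at least $N(K-1)\log N$.
\end{theorem}

\begin{proof}
For $1\leq j\leq K$ and answers $U$ and $V$, write $U\sim_jV$ if $(U,W_{[j]})$ and $(V,W_{[j]})$ determine each other. This is an equivalence relation, and by E3,
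\begin{align}
\text{all answers in a $k$-retrieval are $\sim_j$-equivalent whenever $k<j$.}\label{eqn:same}
\end{align}
Fix $T=A_m^{(q)}$, and let $p_j$ be the probability that server $n$ is asked for an answer that is $\sim_j$-equivalent to $T$:
\begin{align*}
p_j=P_n\big(\{r\in\mathcal Q_n:\ A_n^{(r)}\sim_jT\}\big).
\end{align*}
By privacy, $p_j$ is the average of the indicator $\mathbf 1[A_n\sim_jT]$ over the $k$-retrievals, for any $k$ we choose. Choosing $k=0$ and using (\ref{eqn:same}), we see that $p_j$ does not depend on $n$.

Now let $1\leq j\leq K-1$ and consider a $j$-retrieval. No two of its answers are $\sim_j$-equivalent. Indeed, given $W_{[j]}$, two such answers would determine each other and, by E2, be independent. Both would then have zero entropy given $W_{[j]}$, contrary to Lemma \ref{lem:key}. So at most one $n$ has $A_n\sim_jT$. If there is such an $n$, then also $A_n\sim_{j+1}T$, and hence $A_0\sim_{j+1}T$ by (\ref{eqn:same}). Thus
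\begin{align*}
\sum_{n\in[N]}\mathbf 1[A_n\sim_jT]\ \leq\ \mathbf 1[A_0\sim_{j+1}T].
\end{align*}
Averaging over the $j$-retrievals gives $Np_j\leq p_{j+1}$. Since $T\sim_1T$, we conclude that
\begin{equation*}
P_m(q)\leq p_1\leq N^{-(K-1)}p_K\leq N^{-(K-1)}.\qedhere
\end{equation*}
\end{proof}

\noindent\textbf{Remark:} In the code of Section \ref{sec:code}, two answers are $\sim_j$-equivalent exactly when their queries agree in positions $j,\ldots,K-1$. There $p_j=N^{j-K}$, and every step above is tight. Theorem \ref{thm:upload} also shows that the query to each server, and therefore the key, has entropy at least $(K-1)\log N$. That code thus minimizes these entropies too, among capacity-achieving codes.

\section{Conclusion}
\label{sec:conclusion}

Once the equality conditions of the capacity converse are written down, the optimality of the Tian--Sun--Chen code follows from inequality (\ref{eqn:key}) and the recursion $Np_j\leq p_{j+1}$. The argument never splits an answer into contributions from the individual messages. For this reason it applies, for all $N,K\geq2$, to every capacity-achieving code of Definition \ref{def:code}.

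\appendix

\section{Proof of Lemma \ref{lem:equality}}

Let $\mathbf A$ be a $k$-retrieval and let $k\notin S$. Since $\mathbf A$ determines $W_k$, and $H(W_k\mid W_S)=B$,
\begin{align}
\sum_nH(A_n\mid W_S)\ \stackrel{(a)}{\geq}\ H(\mathbf A\mid W_S)
=B+H(\mathbf A\mid W_{S\cup\{k\}})
\ \stackrel{(b)}{\geq}\ B+\frac1N\sum_nH(A_n\mid W_{S\cup\{k\}}).\label{eqn:step}
\end{align}
Define $D(S)=\sum_n\sum_qP_n(q)H(A_n^{(q)}\mid W_S)$. Averaging (\ref{eqn:step}) over the $k$-retrievals gives
\begin{align}
D(S)\geq B+\frac1ND(S\cup\{k\}).\label{eqn:recursion}
\end{align}
Start from $S=\emptyset$ and add the $K$ indices in any order. Since $D([K])=0$, we obtain
\begin{align*}
\frac BR\ \stackrel{(c)}{\geq}\ D(\emptyset)\ \geq\ B\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right)=\frac BC,
\end{align*}
where $(c)$ follows from (\ref{eqn:rate}) and $H(A_n^{(q)})\leq\ell_n(q)\log|\mathcal Y|$.

Since $R=C$, equality holds throughout. Equality in $(c)$ is E1. Every pair $(S,k)$ with $k\notin S$ arises in some order of the indices, so (\ref{eqn:recursion}) is always an equality. Every key value has positive probability, so $(a)$ and $(b)$ are equalities for every $k$-retrieval. Equality in $(a)$ is E2. Finally, $H(A_n\mid W_k)\leq H(\mathbf A\mid W_k)$ for each $n$, and equality in $(b)$ for $S=\emptyset$ makes all of these equalities. Hence $H(\mathbf A\mid A_n,W_k)=0$ for each $n$, which is E3. \qed

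\begin{thebibliography}{9}

\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{Journal of the ACM}, vol.~45, no.~6, 1998.

\bibitem{SJcap}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Transactions on Information Theory}, vol.~63, no.~7, 2017. arXiv:1602.09134.

\bibitem{SJlen}
H.~Sun and S.~A. Jafar, ``Optimal download cost of private information retrieval for arbitrary message length,'' \emph{IEEE Transactions on Information Forensics and Security}, vol.~12, no.~12, 2017. arXiv:1610.03048.

\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Transactions on Information Theory}, vol.~65, no.~11, 2019. arXiv:1808.07536.

\bibitem{SJldc}
H.~Sun and S.~A. Jafar, ``On the capacity of locally decodable codes,'' arXiv:1812.05566, 2018.

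\bibitem{ZTSL}
R.~Zhou, C.~Tian, H.~Sun, and T.~Liu, ``Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size,'' arXiv:1903.08229, 2019.

\bibitem{DPKK}
G.~S. Dornadula, M.~Pant, G.~R. Kurri, and P.~Krishnan, ``On the optimal message size in PIR under arbitrary collusion patterns,'' arXiv:2601.18440, 2026.

\end{thebibliography}

\end{document}
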